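# No deterministic Armijo line search globalizes the BFGS algorithm for almost Lipschitz gradients in $\mathbb R^3$ or Lipschitz gradients in $\ell_2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

A suitable line search makes the unmodified Polak–Ribière–Polyak (PRP) algorithm converge on every function that is bounded below and has a uniformly continuous gradient. This paper shows that the BFGS algorithm has no such line search of Armijo type. We consider every deterministic rule that examines the function and its gradient on the search rays and returns a step with sufficient decrease and $s_k^Ty_k>0$. No Wolfe condition and no lower bound on the step are assumed. For each such rule there is a bounded function on $\mathbb R^3$, whose gradient has modulus of continuity $O(t\log^2(1/t))$, on which BFGS keeps $\|g_k\|\ge1$ forever. In $\ell_2$ the same holds with a Lipschitz gradient. For Lipschitz gradients in $\mathbb R^n$, no such rule has an iteration bound independent of $n$. The level sets of our functions are unbounded, and convergence for Lipschitz gradients in a fixed finite dimension is not settled.

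**MSC:** 90C26; 90C53

**Keywords:** BFGS method; PRP method; Global convergence; YWL line search; Nonconvex functions

## 1 Introduction

We study the problem
$$\min\{f(x)\mid x\in X\},\tag{1.1}$$
where $X$ is $\mathbb R^n$ or $\ell_2$, and $f\in C^1$ is bounded below. The PRP and BFGS methods both take steps $x_{k+1}=x_k+\alpha_kd_k$. Write $g=\nabla f$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The PRP directions are
$$d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\frac{g_{k+1}^Ty_k}{\|g_k\|^2}\,d_k,\tag{1.2}$$
and the BFGS directions are $d_k=-B_k^{-1}g_k$, where
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}.\tag{1.3}$$
The weak Wolfe–Powell (WWP) line search combines the Armijo condition
$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k\tag{1.4}$$
with $g_{k+1}^Td_k\ge\sigma g_k^Td_k$, where $0<\delta<\sigma<1$.

BFGS with WWP steps converges on smooth convex functions with bounded level sets [12]. Without convexity it can fail [2, 3, 9, 10, 13]. Recently Diao [4] obtained, for every pair of Wolfe constants, a planar counterexample that is bounded below and has a Lipschitz gradient. Each of these examples defeats a particular choice of steps, so a better line search might still succeed. For PRP it does, as Grippo and Lucidi [6] proved. For BFGS, the usual remedy is to alter the update [7].

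Following [2], Yuan, Wei and Lu [15] looked for one line search that would serve both unmodified methods. Their YWL conditions are
$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k+\alpha_k\min\Big[-\delta_1g_k^Td_k,\ \delta\frac{\alpha_k}2\|d_k\|^2\Big],$$
$$g_{k+1}^Td_k\ge\sigma g_k^Td_k+\min\big[-\delta_1g_k^Td_k,\ \delta\alpha_k\|d_k\|^2\big],$$
with $0<\delta_1<\delta$. Li, Yang and Wang [8] proved that PRP converges under these conditions when $\delta\alpha_k\|d_k\|^2\le-\delta_1g_k^Td_k$ at every iteration. Their proof isolates the mechanism: the inequality forces short steps, and a short step nearly restarts PRP.

This suggests asking whether short steps, or any other choice of steps, can rescue BFGS. The question cannot be confined to Wolfe steps, since the Wolfe condition excludes very short ones. We therefore call a step *admissible* if $\alpha_k>0$, (1.4) holds, and
$$s_k^Ty_k>0.\tag{1.5}$$
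Condition (1.5) is necessary and sufficient for $B_{k+1}$ to remain positive definite. WWP steps are admissible, and so are YWL steps, with $\delta-\delta_1$ in place of $\delta$. The results below concern all deterministic rules that select admissible steps from information on the search rays.

- In $\mathbb R^n$, $n\ge3$, every such rule fails on a bounded function whose gradient has modulus of continuity $O(\omega)$, whenever $\int_0^1dt/\omega(t)<\infty$ (Theorem 2.1).
- In $\ell_2$, every such rule fails on a bounded function with Lipschitz gradient. In $\mathbb R^n$, it can be held at $\|g_k\|\ge1$ for $n-1$ iterates, with constants independent of $n$ (Theorem 2.2).
- PRP with one simple Armijo line search converges on all these classes (Theorem 3.1). This is a variant of known results, included for comparison.

We build the function in response to the rule, in the manner of the resisting oracles of Nemirovsky and Yudin [11]. Geometrically decaying slopes with a transverse gradient of fixed size are familiar from [2, 9, 13]. Whitney extension was used for BFGS counterexamples in [10], and an orbit escaping to infinity in [4]. The new difficulty is that the rule may take arbitrarily many tiny steps, or make $s_k^Ty_k$ so small that $B_{k+1}$ becomes arbitrarily large.

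Section 2 contains the construction and the BFGS theorems, Section 3 treats PRP, and Section 4 concludes.

## 2 BFGS algorithm and failure of global convergence

**Algorithm 1** (The BFGS algorithm under a line search rule $\mathcal S$)

Step 1: Set $x_1=0$, $B_1=I$ and $k:=1$.

Step 2: If $g_k=0$, stop. Otherwise let $d_k=-B_k^{-1}g_k$.

Step 3: Obtain $\alpha_k$ from $\mathcal S$ and let $x_{k+1}=x_k+\alpha_kd_k$.

Step 4: Compute $B_{k+1}$ by (1.3), increase $k$ by one, and return to Step 2.

A *modulus* is a continuous, increasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Let $\mathcal F(X,\omega,L)$ be the class of $f\in C^1(X)$ such that
$$|f|\le L,\qquad\|g\|\le L,\qquad\|g(x)-g(x')\|\le L\,\omega(\|x-x'\|).$$

**Assumption i**

(A) The step $\alpha_k$ is determined by the pairs $(x_i,d_i)$ and the values of $f$ and $g$ on the rays $\{x_i+\alpha d_i\mid\alpha\ge0\}$, for $i\le k$.

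(B) On the class of functions considered, $\mathcal S$ returns admissible steps for a fixed $\delta\in(0,1)$.

**Remark**

(1) Admissible steps exist, because WWP steps do. The rule may use unlimited memory and unlimited evaluations on the rays. It can compute $B_k$, and it may depend on $X$, $\omega$ and $L$.

(2) The construction alternates two kinds of stages. An odd stage forces a long step across which the gradient grows while the slope along the ray stays comparable. An even stage shrinks the gradient and the slope in proportion, so that steps in its main part leave the ray unchanged. Each stage ends with a slight turn, which makes room for new data on the next ray.

### 2.1 One step of the algorithm

Write $X=\mathbb R\times Y$, $Y=U\times\mathbb R$ and $x=(t,w)$. Let $e_z$ be the last unit vector of $Y$. All search directions will be positive multiples of vectors $d=(1,v)$. On a ray of direction $d$, we describe the gradient by its *slope* $p=-g^Td$ and its $Y$-component $q$. Thus $g=(-p-q^Tv,\,q)$. Let $M\succ0$ be the $Y$-block of $B-Bdd^TB/d^TBd$.

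Consider a step that increases $t$ by $\tau$ and changes $(p_0,q_0)$ to $(p_1,q_1)$, where $0<p_1<p_0$. Put
$$r=1-\frac{p_1}{p_0},\qquad\rho=s^Ty=\tau rp_0,\qquad\eta=q_1-q_0,\qquad\bar q=q_0+\frac\eta r,$$
$$D=\tau p_1+\eta^TM^{-1}\bar q,\qquad\gamma=\frac{\tau p_1^2}{rp_0}+\bar q^TM^{-1}\bar q.$$
The subscript $+$ refers to the new point and the new direction.

**Lemma 2.1** *If $D>0$, the new direction is a positive multiple of $(1,v+\Delta v)$, and*
$$\Delta v=-\frac{rp_0}DM^{-1}\bar q,\qquad p_+=p_1-q_1^T\Delta v,\qquad M_+=M+\frac{\eta\eta^T}\rho-\frac{q_1q_1^T}\gamma.\tag{2.1}$$
*If $\bar q=0$, then $\Delta v=0$ and $M_+=M$. We call such a step null.*

*Proof* Use the coordinates $(t,w-tv)$, which do not change $Y$-blocks or $q$. Then $y=(rp_0,\eta)$, $g_+=(-p_1,q_1)$ and $B_+=\operatorname{diag}(0,M)+yy^T/\rho$.

The first row of $B_+d_+=-g_+$ gives $y^Td_+=\tau p_1$. The remaining rows give the $Y$-component $-M^{-1}\bar q$, so
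$$d_+=\big(D/(rp_0),\,-M^{-1}\bar q\big),\qquad-g_+^Td_+=\gamma.$$
Since $B_+d_+d_+^TB_+/d_+^TB_+d_+=g_+g_+^T/\gamma$, we obtain (2.1). If $\bar q=0$, then $\eta=-rq_0$ and $q_1=(1-r)q_0$, and the two rank-one terms cancel. □

Let $m=e_z^TMe_z$ and $\mu=Me_z/m\in e_z+U$. Then $M=m\mu\mu^T+C$, where the Schur complement $C$ acts on $U$. Every $q\in Y$ has a unique decomposition $q=G\mu+\xi$ with $\xi\in U$, and $G=e_z^Tq$. We denote the components of $q_0,q_1,\bar q,\eta$ by $(G_0,\xi_0)$, $(G_1,\xi_1)$, $(\bar G,\bar\xi)$, $(\eta_G,\eta_\xi)$. The $U$-component of $M^{-1}\bar q$ is $C^{-1}\bar\xi$, and
$$q^TM^{-1}\bar q=G\bar G/m+\xi^TC^{-1}\bar\xi.$$
After the step we write $q_1=G_1\mu_++\xi_+$.

Fix a modulus $\omega$ and put $h_j=2^{-j/2}/\omega(2^{-j/2})$, so that $h_{j+1}\le h_j\le\sqrt2\,h_{j+1}$. We suppose that a finite or infinite sequence of unit vectors $e_1,e_2,\ldots\in U$ satisfies
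$$e_i^Te_j\ge0,\qquad\sum_jh_je_je_j^T\preceq I.\tag{2.2}$$
These vectors will be chosen in the proofs of the theorems. For a small $\vartheta\in(0,1)$, define
$$\vartheta_j=\vartheta\sqrt{h_j},\qquad Q_j=\sum_{i\le j}2^{i-j}\vartheta_i^2e_ie_i^T,\qquad|\xi|_j=\inf\{a\ge0\mid\xi\xi^T\preceq a^2Q_j\}.$$
Then $|\cdot|_j$ is a norm on the range of $Q_j$, and
$$|\vartheta_je_j|_j\le1,\qquad|\xi|_{j+1}\le\sqrt2\,|\xi|_j,\qquad\|\xi\|\le2\vartheta_j|\xi|_j,\qquad\sum_jQ_j\preceq2\vartheta^2I.\tag{2.3}$$

The next lemma needs no lower bound on $r$ and no upper bound on $m$.

**Lemma 2.2** *For each $c_0\ge1$ there are $c,\epsilon>0$ with the following property. Suppose that*
$$\tfrac12I\preceq C\preceq2I,\quad\tau\le c_0,\quad r\le c_0\tau,\quad p_0\le c_0p_1,\quad|\xi_0|_j,|\bar\xi|_j\le A\sqrt{p_0},\quad\vartheta A\le\epsilon.$$
*Suppose also that $G_1>0$ and that one of the following holds:*

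(a) $0\le2G_0\le G_1$;

(b) $|\bar G|\le\epsilon G_0$ *and* $G_0^2\le c_0mp_0$.

*Then $D\ge\tau p_1/2$, and*
$$p_0/c\le p_+\le cp_0,\qquad G_1^2\le cm_+p_+,\tag{2.4}$$
$$G_1|\mu_+-\mu|_j+|\xi_+|_j\le cA\sqrt{p_+},\qquad\pm(C_+-C)\preceq cA^2Q_j.\tag{2.5}$$
*In case* (a), *$D\le2\tau p_1+G_1^2/(rm)$ and $G_1|\mu^T\Delta v|\le2rp_0$. In case* (b), *$D\le2\tau p_1$ and $G_1|\mu^T\Delta v|\le cp_0$.*

*Proof* We have $q_1=(1-r)q_0+r\bar q$ and $\eta=r(\bar q-q_0)$. Hence $|\xi_1|_j\le A\sqrt{p_0}$ and $|\eta_\xi|_j\le2rA\sqrt{p_0}$. With (2.3), the hypotheses give
$$|\eta_\xi^TC^{-1}\bar\xi|\le c\epsilon^2\tau p_1,\quad|\xi_1^TC^{-1}\bar\xi|\le c\epsilon^2p_0,\quad|\eta_\xi|_j^2\le cA^2\rho,\quad\gamma\ge p_0/c.\tag{2.6}$$
Let $D_0=\tau p_1+\eta_G\bar G/m$ and $\gamma_0=\tau p_1^2/(rp_0)+\bar G^2/m$. Then $\gamma_0\le\gamma$, and $|D-D_0|\le\tau p_1/4$ for small $\epsilon$. Expanding with $G_1=\bar G-\eta_G\tau p_1/\rho$ gives
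$$m_+\ge m+\frac{\eta_G^2}\rho-\frac{G_1^2}{\gamma_0}=\frac{mD_0^2}{\rho\gamma_0}.\tag{2.7}$$
Note also that $-\mu^T\Delta v=rp_0\bar G/(mD)$.

*Case (a).* Here $G_1/2\le\eta_G\le r\bar G\le G_1$. This gives the stated bounds on $D$, and also $D\ge\eta_G\bar G/m$. Therefore $0\le-G_1\mu^T\Delta v\le2rp_0$. Moreover $r\gamma_0\le2D_0$, so (2.7) yields
$$m_+\ge\frac{mrD_0}{2\rho}\ge\frac{\eta_G^2}{2\rho}\ge\frac{G_1^2}{8c_0p_0}.$$

*Case (b).* Here $G_1\le G_0$ and $|\eta_G|\le2rG_0$. Hence
$$|D_0-\tau p_1|\le c\epsilon\tau p_1,\qquad\rho\gamma_0\le(1+c\epsilon^2)\tau^2p_1^2.$$
For small $\epsilon$ we get the bounds on $D$, together with $m_+\ge m/2$ and $G_1|\mu^T\Delta v|\le c\epsilon p_0$.

In both cases
$$G_1^2/p_0+\eta_G^2/\rho\le cm_+.\tag{2.8}$$
Since $rp_0/D\le c$ and
$$p_+=p_1-G_1\mu^T\Delta v+(rp_0/D)\,\xi_1^TC^{-1}\bar\xi,$$
we obtain (2.4). Finally, put $\beta=\eta_G\eta_\xi/\rho-G_1\xi_1/\gamma$. By (2.1),
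$$\mu_+-\mu=\frac\beta{m_+},\qquad\xi_+=\xi_1-\frac{G_1\beta}{m_+},\qquad C_+-C=\frac{\eta_\xi\eta_\xi^T}\rho-\frac{\xi_1\xi_1^T}\gamma-\frac{\beta\beta^T}{m_+}.$$
By (2.6) and (2.8), $|\beta|_j\le cA\sqrt{m_+}$, and (2.5) follows. □

### 2.2 The data on the search rays

From now on, $c$ denotes constants depending only on $\delta$. We use a large parameter $N$ and small parameters $\lambda,\vartheta$, chosen in this order. Constants $K$ may also depend on $N$, but not on $\lambda$ or $\vartheta$.

Put $T=4/\delta$, $N_i=i(N+1)$ and $I_i=[N_i-N,N_i]$. Fix a smooth function $G$ on $\mathbb R$, bounded together with $G'$ and $G''$, such that
$$G(0)=0,\qquad G(t)=e^{N_i-t}\quad(t\in I_i,\ i\ge1).$$
Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Let $\Psi(w)=\chi(\|w\|^2)w$.

We prescribe $f(x_1)=0$ and $g_1=(-1,0)$. Initially, then, $p=1$, $q=0$, $v=0$ and $M=I$.

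Stage $j$ uses the vector $e_j$. It begins at an iterate with $t=a_j$, slope $P_j$, vector $\mu=\mu_j$, and $q=G(a_j)\mu_j+\xi^{(j)}$. Its search ray $\{(t,w_j(t))\mid t\ge a_j\}$ is the *main ray* of the stage. Define
$$\begin{aligned}b_j&=N_i-N,&p(t)&=P_je^{-(t-b_j)_+}&&\text{if }j=2i-1,\\ b_j&=N_i-2T,&p(t)&=P_je^{-(t-a_j)}&&\text{if }j=2i,\end{aligned}$$
where $(t-b_j)_+=\max(t-b_j,0)$. Set
$$\nu(t)=1-e^{-(t-b_j)_+},\qquad\zeta_j=-\vartheta_j\sqrt{p(b_j)}\,e_j,$$
$$q^{(j)}(t)=G(t)\mu_j+\frac{p(t)}{P_j}\,\xi^{(j)}+\nu(t)\zeta_j.\tag{2.9}$$
On the main ray we prescribe the slope $p(t)$, the component $q^{(j)}(t)$, and the value $\phi_j(t)$. Here $\phi_j'=-p$, and $\phi_j(a_j)$ is the value already assigned. For $t\ne b_j$ these data are the value and gradient of
$$F_j(t,w)=\phi_j(t)+q^{(j)}(t)^T\,\Psi\big(w-w_j(t)\big).$$

Consider the first step of the stage that lands at some $t_1>b_j$, and let $\tau$ be its length in $t$.

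- If $\nu(t_1)\ge\lambda\tau$, the stage ends.
- Otherwise the step is called *weak*. On the next search ray we prescribe the value and gradient of $F_j$, and the stage ends after one step on that ray.

Put $\varepsilon_j=\vartheta_j\sqrt{P_j}$.

**Lemma 2.3** *Let $N$ be large, and then let $\lambda$ and $\vartheta$ be small, depending only on $\delta$. For any choice of admissible steps the construction is well defined, and $\|g_k\|\ge1$ at every iterate. Each stage either consists of infinitely many null steps or ends after at most two non-null steps. Moreover:*

(i) *$P_l\le c\,2^{j-l}P_j$ for $l\ge j$, and $\|\xi^{(j)}\|+\|\mu_{j+1}-\mu_j\|\le c\varepsilon_j$.*

(ii) *For each non-null step of stage $j$, we have $|\mu_j^T\Delta v|\le cP_j$, and the $U$-component of $\Delta v$ is $\theta(e_j+u)$ with $0\le\theta\le c\varepsilon_j$ and $\|u\|\le K\lambda$.*

(iii) *For the last step of stage $j$, $\theta\ge\lambda^2\varepsilon_j/K$.*

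*Proof* We argue by induction over the steps. Put $A_j=|\xi^{(j)}|_j/\sqrt{P_j}$, so $A_1=0$. The induction includes
$$a_{2i-1}\in[N_{i-1}-2T,\,N_{i-1}],\qquad a_{2i}\in[N_i-N,\,N_i-N+2T^2],\tag{2.10}$$
as well as $A_j,P_j,\|\mu_j\|\le c$ and $\|C-I\|\le c\vartheta^2$. The last four bounds are recovered below, from recurrences whose constants do not depend on them.

*Case 1: the main ray of an odd stage.* The slope is constant up to $b_j$, so (1.5) forces $t_1>b_j$. In particular $\tau\ge1$. The total decrease along the ray is at most $(2T+2)P_j$, so (1.4) gives $\tau\le T^2$.

Thus $0\le G_0\le e^{2T}$ and $G_1\ge e^{N-T^2}$. Also $r=\nu(t_1)\le\tau$, $p_0\le e^{T^2}p_1$ and $\bar\xi=\zeta_j$. Lemma 2.2(a) applies with $A=1+A_j$.

*Case 2: the main ray of an even stage.* Beyond a point of slope $p_0$ the total decrease is at most $p_0$, so $\tau\le T$. On $[a_j,b_j]$, both $p$ and $q^{(j)}$ are proportional to $e^{-t}$. Steps landing there are therefore null, and they do not increase $G^2/(mp)$.

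A step landing at $t_1>b_j$ has
$$r\bar q=\nu(t_1)\zeta_j,\qquad\nu(t_1)\le r\le\tau,\qquad p(b_j)\le p_0\le ce^{-N}P_j.$$
In particular $\bar G=0$. The bound $G_0^2\le cmp_0$ comes from (2.4) at the previous non-null step. Lemma 2.2(b) applies with $A=1+ce^{-N/2}A_j$.

In Cases 1 and 2, the $U$-component of $\Delta v$ is $\theta C^{-1}e_j$, where
$$\theta=\nu(t_1)\,p_0\|\zeta_j\|/D\le c\,\varepsilon_j\,\nu(t_1)/\tau.\tag{2.11}$$

*Case 3: the ray after a weak step.* Write $q=q^{(j)}$, and let $\Delta v$ belong to the weak step. By (2.11) and Lemma 2.2, $\theta\le c\lambda\varepsilon_j$ and $|\mu_j^T\Delta v|\le c\lambda P_j$; the latter quantity is zero in an even stage. Since $P_j\le Kp(t_1)$,
$$\|\Delta v\|\le c\lambda,\qquad|q^T\Delta v|+|q'^T\Delta v|+|q''^T\Delta v|\le K\lambda p(t_1)\quad(t\ge t_1).$$
The value on the new ray at $t=t_1+s$ is
$$\phi_j(t)+\chi(s^2\|\Delta v\|^2)\,s\,q(t)^T\Delta v.$$
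The decrease up to this point is at most $(1+K\lambda s)p(t_1)$, and the initial slope is at least $(1-K\lambda)p(t_1)$. For small $\lambda$, condition (1.4) therefore restricts the next step to $\tau\le T$.

On $0\le s\le T$ the cutoff equals $1$, so the $Y$-component of the gradient is $q(t)$. The slope is positive there, with logarithmic derivative $-1+O(K\lambda)$. Hence the next step has
$$r=(1-e^{-\tau})(1+O(K\lambda)).$$
This interval lies in $I_i$, and $q(t)-\zeta_j$ is proportional to $e^{-t}$ on it. It follows that
$$\bar q=\zeta_j+\epsilon'(q_0-\zeta_j),\qquad|\epsilon'|\le K\lambda.$$
By (2.4) and (2.5) for the weak step, Lemma 2.2(b) applies again, with $A$ multiplied by at most $c$. We also get $\|\bar\xi-\zeta_j\|\le K\lambda\|\zeta_j\|$.

For $\vartheta^2\le\lambda$, the $U$-component of this second turn thus has the form in (ii), with
$$\theta=rp_0\|\zeta_j\|/D\in\big[\|\zeta_j\|/c,\ c\|\zeta_j\|\big].\tag{2.12}$$

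*Closing the induction.* The bounds on $\tau$ give (2.10). They also put every iterate after the first in some $I_i$, where $\|g_k\|\ge G\ge1$.

At most three applications of Lemma 2.2(b) follow each application of Lemma 2.2(a), and case (a) makes no assumption on $m$. So the constants do not accumulate. By (2.3)–(2.5),
$$\begin{aligned}P_{j+1}&\le cP_j,&A_{j+1}&\le c(1+A_j)&&(j\text{ odd}),\\ P_{j+1}&\le ce^{-N}P_j,&A_{j+1}&\le c(1+e^{-N/2}A_j)&&(j\text{ even}).\end{aligned}$$
Choose $N$ so large that $P_{j+2}\le P_j/4$ and $A_{j+2}\le c+A_j/2$. Then $A_j\le c$, and (i) follows from (2.3) and (2.5). In particular $\sum_j\varepsilon_j\le c$ and $\|\mu_j\|\le c$. Summing (2.5) gives $\|C-I\|\le c\vartheta^2$. A small $\vartheta$ therefore preserves all hypotheses of Lemma 2.2.

Statement (ii) follows from (2.11), (2.12) and Lemma 2.2. In Case 3 the current $\mu$ differs from $\mu_j$ by a vector of $U$ of norm at most $c\varepsilon_j$, which changes $\mu^T\Delta v$ by at most $c\varepsilon_j^2\le cP_j$.

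For (iii), note that $\|\zeta_j\|\ge\varepsilon_j/K$. If the stage ends in Case 3, use (2.12). If it ends in Case 2, use (2.11) with $D\le2\tau p_0$. If it ends in Case 1, then $r=\nu(t_1)\ge\lambda$. Moreover $mp_0\ge1/c$, by (2.4) or by the initial data. Hence $D\le Kp_0/\lambda$, and (2.11) gives (iii). □

### 2.3 The function and the main results

Let $E$ be the union of the rays constructed up to any iteration, or in the whole run. Let $\hat f,\hat g$ be the prescribed data, and put
$$R(x,x')=\hat f(x')-\hat f(x)-\hat g(x)^T(x'-x).$$

**Lemma 2.4** *If $\lambda$ is small enough, there is $L$, depending only on $\delta$ and $\omega$, such that $|\hat f|,\|\hat g\|\le L$ and, for all $x,x'\in E$,*
$$\|\hat g(x)-\hat g(x')\|\le L\,\omega(\|x-x'\|),\qquad|R(x,x')|\le L\|x-x'\|\,\omega(\|x-x'\|).\tag{2.13}$$

*Proof* The letter $L$ denotes constants that may depend on $\delta,\omega,N,\lambda,\vartheta$. By Lemma 2.3(i) and $\vartheta_j\ge2^{-j/4}\vartheta_1$,
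$$\varepsilon_l\le c\,2^{(j-l)/2}\varepsilon_j\quad(l\ge j),\qquad P_j\le L\varepsilon_j.$$
So each turn of stage $j$ has $\|\Delta v\|\le L\varepsilon_j$. It follows that the vectors $v$ and all the data are uniformly bounded, and that $\hat g$ is $L$-Lipschitz along each ray.

For fixed $t\ge a_j$, $t\ne b_j$, the function $F_j(t,\cdot)$ is bounded, and $\nabla F_j(t,\cdot)$ is bounded and $L$-Lipschitz. For $t>b_j$, all second derivatives of $F_j$ are bounded by $L$.

*Separation.* Let $x$ lie on a ray of stage $j$ and $x'$ on a ray of a later stage, with the same $t$. Put $s=t-a_{j+1}$. We claim that
$$\|x-x'\|\ge\varepsilon_js/L.\tag{2.14}$$
The $U$-component of $x'-x$ is a sum over the intervening turns. A turn of stage $l$ made at $t_*$ contributes $(t-t_*)\theta(e_l+u)$.

Let $S$ be the largest of the coefficients $(t-t_*)\theta$. By Lemma 2.3(iii), $S\ge\lambda^2\varepsilon_js/K$. A coefficient from a stage $l>j$ is at most $c\varepsilon_ls$, and hence at most
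$$S\min\{1,\ K\lambda^{-2}2^{(j-l)/2}\}\le K\lambda^{-1/2}2^{(j-l)/8}S.$$
Each stage has at most two turns, so the coefficients sum to at most $K\lambda^{-1/2}S$.

Now take the inner product with the vector $e_l$ belonging to the largest coefficient. By (2.2) and $\|u\|\le K\lambda$, the result is at least $S-K\lambda^{1/2}S\ge S/2$. This proves (2.14).

*Consecutive stages.* On the main ray of stage $j+1$, at $t=a_{j+1}+s$, set
$$H=\hat f-F_j,\qquad\Gamma=\hat g-\nabla F_j.$$
Both vanish at $s=0$, and $H'=\Gamma^T(1,w_{j+1}')$. We claim that
$$\|\Gamma\|\le L\varepsilon_js,\qquad|H|\le L(\varepsilon_js)^2+LP_js\min(s,1).\tag{2.15}$$
The offset $o=w_{j+1}-w_j$ is a sum of at most two turns of stage $j$, with coefficients at most $s+T$. So $\|o\|\le L_0\varepsilon_j(1+s)$ for some constant $L_0$.

Suppose first that $L_0\varepsilon_j(1+s)\le1$. Then the cutoff is inactive up to $t$, and
$$H=\phi_{j+1}-\phi_j-(q^{(j)})^To.$$
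By Lemma 2.3, the inner product of any turn of stage $j$ with $q^{(j)}$, or with either of its first two derivatives, is at most $LP_j$ in absolute value. Thus $|H|,|H'|,|H''|\le LP_j(1+s)$ almost everywhere. Since $H$ and $H'$ vanish at $s=0$,
$$|H'|\le LP_js,\qquad|H|\le LP_js\min(s,1).$$
The $Y$-component of $\Gamma$ is $q^{(j+1)}-q^{(j)}$, which is $L\varepsilon_j$-Lipschitz by (2.9) and Lemma 2.3(i). The remaining component of $\Gamma$ is controlled by $H'$. This gives (2.15).

Otherwise, either $\varepsilon_j\ge1/(2L_0)$ or $\varepsilon_js\ge1/(2L_0)$. In the first case (2.15) follows from $\|\Gamma\|\le Ls$ and $|H|\le Ls^2$. In the second it follows from boundedness.

*Points with the same $t$.* By continuity along the rays, we may assume that $t$ differs from every $b_l$. Put $\Delta=\|x-x'\|$. If both points belong to one stage, the bounds on $F_j$ give $\|\hat g(x)-\hat g(x')\|\le L\Delta$ and $|R(x,x')|\le L\Delta^2$.

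Now let $x$ belong to stage $j$ and $x'$ to stage $l>j$, and put $s=t-a_{j+1}$. Join them by a chain $x=z_0,z_1,\ldots,x'$ whose intermediate points are $(t,w_i(t))$ for $j<i\le l$. The links after the first have total length at most $L\sum_{i>j}\varepsilon_is\le L\Delta$, by (2.14). The first link then has length at most $L\Delta$ by the triangle inequality.

Apply the bounds on $F_i$ and (2.15) to the links, and use
$$R(x,x')=\sum_aR(z_a,z_{a+1})+\sum_a\big(\hat g(z_a)-\hat g(x)\big)^T(z_{a+1}-z_a).$$
This gives
$$\|\hat g(x)-\hat g(x')\|\le L\Delta,\qquad|R(x,x')|\le L\Delta^2+LP_js\min(s,1).\tag{2.16}$$
Since $\varepsilon_j\le c\,2^{-j/2}$, concavity gives $\omega(\varepsilon_j)/\varepsilon_j\ge1/(ch_j)$. Hence $P_j\le L\varepsilon_j\omega(\varepsilon_j)$. By concavity and (2.14),
$$P_js\min(s,1)\le L\varepsilon_js\,\omega(\varepsilon_js)\le L\Delta\,\omega(\Delta).$$
For $\Delta\le1$ we also have $\Delta\le L\omega(\Delta)$, so (2.16) implies (2.13). For $\Delta\ge1$, (2.13) follows from boundedness. The gradient estimate allows $x$ and $x'$ to be interchanged.

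*Arbitrary points.* Move the point on the earlier ray, along that ray, to the $t$-coordinate of the other point. The distance moved is at most $L\|x-x'\|$. Combining the Lipschitz estimate along the ray with the preceding case proves (2.13). □

We use the following extension theorem. *If data on a set $E\subset X$ satisfy (2.13), they are the values and gradients of some $f\in C^1(X)$ with $\|g(x)-g(x')\|\le c_*L\,\omega(\|x-x'\|)$ on $X$.* For $X=\mathbb R^n$ this is due to Glaeser [5], with $c_*$ depending only on $n$. For $\omega(t)=t$ it holds in every Hilbert space with an absolute constant $c_*$, by Wells [14]; see also [1].

**Theorem 2.1** *Let $n\ge3$ and $\delta\in(0,1)$, and let $\omega$ be a modulus with*
$$\int_0^1\frac{dt}{\omega(t)}<\infty.\tag{2.17}$$
*There is $L$, depending only on $n$, $\delta$ and $\omega$, with the following property. For every rule satisfying Assumption* i *on $\mathcal F(\mathbb R^n,\omega,L)$, there is a function in this class on which Algorithm* 1 *gives*
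$$\|g_k\|\ge1\quad\text{for all }k.$$

*Proof* Condition (2.17) implies $\sum_jh_j<\infty$. Multiplying $\omega$ by a constant changes only $L$, so we may assume $\sum_jh_j\le1$. Then (2.2) holds with all $e_j$ equal to one unit vector of $U=\mathbb R^{n-2}$.

Given data as in Lemma 2.4, prescribe in addition zero values and zero gradients at all points at distance at least $1$ from $E$. Since the data are bounded, (2.13) persists with a larger constant. Apply the extension theorem. Every point lies within distance $1$ of a point carrying data, so the extension and its gradient are bounded. The extension therefore belongs to $\mathcal F(\mathbb R^n,\omega,L)$, with $L$ independent of the steps.

Now let $\mathcal S$ choose the steps in the construction. At each iteration, the data shown so far come from a function of the class, so $\mathcal S$ returns an admissible step. The run is infinite, whether it has infinitely many stages or infinitely many null steps in one stage.

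Let $f$ be the extension of the data of the whole run. By Assumption i(A) and induction on $k$, Algorithm 1 applied to $f$ repeats this run. Lemma 2.3 gives $\|g_k\|\ge1$. □

Condition (2.17) holds if $\omega(t)=t\log^{1+a}(1/t)$ for small $t$, with any $a>0$. The gradient in Theorem 2.1 is then Hölder continuous with every exponent below $1$.

**Theorem 2.2** *Let $\delta\in(0,1)$ and $\omega(t)=t$. There is $L$, depending only on $\delta$, such that the following holds for every rule satisfying Assumption* i *on $\mathcal F(X,\omega,L)$.*

(1) *If $X=\ell_2$, there is a function in this class on which Algorithm* 1 *gives $\|g_k\|\ge1$ for all $k$.*

(2) *If $X=\mathbb R^n$ with $n\ge3$, there is a function in this class on which Algorithm* 1 *gives $\|g_k\|\ge1$ for all $k\le n-1$.*

*Proof* Here $h_j=1$, so (2.2) holds for an orthonormal basis of $U$. Repeat the proof of Theorem 2.1 with Wells's extension theorem. No constant depends on the dimension. In case (2), stop the construction if stage $n-2$ is completed. Every stage contains at least one step, so at least $n-1$ iterates have been prescribed. □

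## 3 Comparison with the PRP algorithm

The function classes above are not an obstacle for PRP. The following rule uses the short-step mechanism of [6, 8]. It does not enforce (1.5), which PRP does not need.

**Algorithm 2** (The PRP algorithm with a short-step line search)

Step 1: Choose $x_1\in X$ and $\delta\in(0,1)$. Set $d_1=-g_1$ and $k:=1$.

Step 2: If $g_k=0$, stop.

Step 3: Let $\alpha_k$ be the least $\alpha>0$ such that $\|g(x_k+\alpha d_k)-g_k\|=\frac{1-\delta}3\|g_k\|$.

Step 4: Let $x_{k+1}=x_k+\alpha_kd_k$, compute $d_{k+1}$ by (1.2), increase $k$ by one, and return to Step 2.

**Theorem 3.1** *Let $f$ be bounded below and $g$ uniformly continuous. Then Algorithm* 2 *is well defined, its steps satisfy (1.4), and either it stops or $\|g_k\|\to0$. If $g$ is $L$-Lipschitz, then*
$$\min_{i\le k}\|g_i\|^2\le\frac{9L\,(f(x_1)-\inf f)}{\delta(1-\delta)\,k}.$$

*Proof* Suppose $\|d_k+g_k\|\le\|g_k\|/2$, which is true for $k=1$. Then $\|d_k\|\le\frac32\|g_k\|$ and $-g_k^Td_k\ge\|g_k\|\|d_k\|/3$.

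Until the equality in Step 3 is reached, we have $g(x_k+\alpha d_k)^Td_k\le\delta g_k^Td_k$. Since $f$ is bounded below, the equality is reached, and (1.4) holds. Moreover,
$$\|d_{k+1}+g_{k+1}\|\le\frac{\|g_{k+1}\|\,\|y_k\|\,\|d_k\|}{\|g_k\|^2}\le\frac12\|g_{k+1}\|,$$
which continues the induction.

By (1.4), $\sum_k\|g_k\|\|s_k\|\le3(f(x_1)-\inf f)/\delta$. If $\|g_k\|$ stayed away from zero along a subsequence, Step 3 and uniform continuity would keep $\|s_k\|$ away from zero there, a contradiction. In the Lipschitz case $\|s_k\|\ge(1-\delta)\|g_k\|/(3L)$, which gives the stated bound. □

## 4 Conclusion

(1) For functions that are bounded below and have uniformly continuous gradients, a line search alone can globalize PRP. No deterministic rule that works on the search rays and enforces (1.4) and (1.5) can do the same for BFGS in dimension three or more. This covers every such implementation of the WWP and YWL conditions, as well as rules with arbitrarily short steps or arbitrarily weak curvature tests.

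(2) For Lipschitz gradients, every such rule fails in $\ell_2$, and none gives BFGS a dimension-free iteration bound in $\mathbb R^n$. Algorithm 2 reaches $\|g_k\|\le\varepsilon$ in $O(\varepsilon^{-2})$ iterations in every dimension.

(3) Our theorems do not settle convergence for Lipschitz gradients in a fixed finite dimension, where condition (2.2) allows only finitely many stages. They also do not cover bounded level sets, randomized rules, or steps that violate (1.4).
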